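\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\Op}{\mathsf{Op}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lX}{\mathbf{X}}
\newcommand{\lF}{\mathbf{F}}
\newcommand{\lG}{\mathbf{G}}
\newcommand{\lU}{\mathbin{\mathbf{U}}}
\newcommand{\opU}{\mathbf{U}}
\newcommand{\cmd}[1]{\mathsf{#1}}

\title{A trichotomy for the size of separating $\LTL$-formulas\\ on ultimately periodic words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that learns temporal formulas by enumeration needs to know how large a smallest solution can be. For ultimately periodic words of total length $n$, Bordais and Neider showed that size $2^n$ suffices in every fragment of Linear Temporal Logic, and that some fragments need size $2^{\sqrt n}$. Here size is the number of distinct sub-formulas.

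We classify all 128 fragments obtained by choosing operators among negation, conjunction, disjunction, next, eventually, globally and non-strict until. In 92 fragments, polynomial size suffices. These include every fragment with until and negation, even if it has neither conjunction nor disjunction. In 20 fragments, the worst-case size is $2^{\Theta(\sqrt{n\log n})}$. The remaining 16 are those with until but with neither conjunction nor negation. Their worst-case size is $2^{\Theta(n\log\log n/\log n)}$ for any fixed, large enough number of propositions, and it becomes $2^{\Theta(n)}$ exactly when the number of propositions is $\Omega(\log n)$.
\end{abstract}

\section{Introduction}

In passive learning, we are given positive and negative examples of the behavior of a system, and we look for a formula that accepts the former and rejects the latter. For Linear Temporal Logic ($\LTL$), such a separating formula is usually found by constraint solving \cite{NG18} or by enumeration \cite{RRFN22,VFB24}. Both methods try larger and larger candidates. The search is often confined to a fragment of the logic, since a formula that may freely use conjunction and disjunction can simply list the examples. In a fragment, however, a separating formula need not exist, and the learner has to know when to give up.

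Bordais and Neider \cite{BN25} gave a general stopping criterion: a smallest separating formula has no more sub-formulas than there are semantic values. For words of total length $n$, this yields the bound $2^n$ in every fragment of $\LTL$. They observed that the full logic admits a polynomial bound, and they proved a lower bound of $2^{\sqrt n}$ for some until-free fragments on ultimately periodic words. This leaves open which fragments need large formulas, and how large these formulas must be. We answer the first question completely. We answer the second up to a constant factor in the exponent for every fragment that has no polynomial bound.

Earlier size results concern more specific settings. The closest is due to Mascle, Fijalkow and Lagarde \cite{MFL24}: on finite words with one letter per position, polynomial size suffices in every fragment without until and negation, even if size is measured on the syntax tree. Fortin et al.\ \cite{FKR23} study the existence of separating queries built from conjunction and strict temporal operators, including strict until, and extremal path queries are studied in \cite{RWZ26}. The complexity of learning under a given size bound is the subject of \cite{BNR24}, and \cite{CFOS26} asks when examples determine a formula uniquely.

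\textbf{Our contributions.} Section~\ref{sec:def} fixes the setting, and Section~\ref{sec:main} states the classification (Theorem~\ref{thm:main}). The outcome is not symmetric in the connectives. The until operator alone can require formulas of exponential size, and adding disjunction does not help. Adding conjunction or negation instead brings the bound down to a polynomial. A second result (Theorem~\ref{thm:product}) holds in all fragments: for a fixed number of examples, polynomial size always suffices.

Section~\ref{sec:upper} contains the upper bounds. The hardest case is until with negation. There, formulas can take exponentially many semantic values, these values are not closed under union or intersection, and yet each of them is the value of a small formula.

Section~\ref{sec:lower} contains the lower bounds. To obtain the right exponent with few propositions, we build an odometer whose digits are stored in short periodic words and are addressed through the content of these words.

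The longer proofs are given in the Appendix.

\section{Definitions}
\label{sec:def}

We write $\log$ for the binary logarithm. We let $g(n)$ denote Landau's function, the largest least common multiple of positive integers whose sum is at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ \cite{Lan03}.

\subsection{Fragments and samples}

A \emph{fragment} is a set $\Op\subseteq\{\neg,\wedge,\vee,\lX,\lF,\lG,\opU\}$. An \emph{$\Op$-formula} is built from propositions with the operators in $\Op$. We call $\neg,\wedge,\vee$ \emph{connectives}. As in \cite{BN25}, there are no constants, the \emph{size} of a formula is its number of distinct sub-formulas, and $\lF,\lG,\opU$ are non-strict. Thus $\chi\lU\theta$ holds at position $i$ if $\theta$ holds at some $j\geq i$ and $\chi$ holds at all positions from $i$ to $j-1$. The \emph{height} of a formula is the height of its syntax tree. It is smaller than the size.

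A \emph{lasso} is an infinite word $w=u\cdot v^\omega$ whose letters are sets of propositions, given by finite words $u$ and $v\neq\varepsilon$. Its \emph{length} is $|w|:=|u|+|v|$, and its \emph{period} is $|v|$.

\begin{definition}[Worst-case size]
A \emph{sample} $\cS$ consists of a non-empty finite set of \emph{positive} lassos and a non-empty finite set of \emph{negative} lassos. A formula is \emph{separating} if it holds on all positive lassos and on no negative one. We let $f_\Op(n,m)$ denote the least $s$ such that every sample of total length at most $n$ over $m$ propositions that has a separating $\Op$-formula has one of size at most $s$.
\end{definition}

The function $f_\Op$ is non-decreasing in $m$, since a proposition can be duplicated. In what follows, $n$ is the total length of the sample at hand.

\subsection{The position graph}

The \emph{position graph} of a sample has a set $Q$ of $n$ vertices, one for each position of each lasso. Every $q\in Q$ has a label and a unique successor $q^+$. The \emph{ray} of $q$ is the sequence $q,q^+,q^{++},\dots$ Each connected component contains exactly one cycle.

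We identify a formula with its \emph{value}, the set of positions at which it holds, and we apply operators to arbitrary subsets of $Q$. For instance, $\chi\lU\theta$ is the least superset of $\theta$ that contains each $q\in\chi$ whose successor it contains. In particular,
\[
\theta\ \subseteq\ \chi\lU\theta\ \subseteq\ \chi\cup\theta .
\]
We often build a \emph{library} of formulas that share sub-formulas. The \emph{cost} of a construction is the number of sub-formulas that it adds.

\section{Main results}
\label{sec:main}

\subsection{The classification}

\begin{theorem}
\label{thm:main}
Consider a fragment $\Op$, and let $B:=\Op\cap\{\neg,\wedge,\vee\}$. The following bounds hold for large $n$, with constants that do not depend on $m$.
\begin{itemize}
\item[(E)] Assume that $\opU\in\Op$ and $B\subseteq\{\vee\}$. There is an absolute constant $m_0$ such that, for all $m\geq m_0$,
\[
\log f_\Op(n,m)=\Theta\Big(n\cdot\frac{\log\lambda}{\lambda}\Big),\qquad\text{where }\lambda:=2+\frac{\log n}{m}.
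\]
The upper bound holds for all $m\geq1$.
\item[(L)] Assume that $\lX\in\Op$, and that either $\opU\notin\Op$ and $|B|\leq1$, or $\opU\in\Op$ and $B=\{\wedge\}$. For all $m\geq1$, we have $\ln f_\Op(n,m)=\Theta(\sqrt{n\ln n})$. If $\opU\notin\Op$, then in fact $\ln f_\Op(n,m)\sim\sqrt{n\ln n}$.
\item[(P)] In all other cases, $f_\Op(n,m)\leq n^{O(1)}$.
\end{itemize}
\end{theorem}

The classes (E), (L) and (P) contain 16, 20 and 92 fragments. They are shown in Table~\ref{tab:main}. The operators $\lF$ and $\lG$ have no influence on the class.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Connectives & neither $\lX$ nor $\opU$ & $\lX$ but not $\opU$ & $\opU$ but not $\lX$ & $\lX$ and $\opU$\\
\midrule
none, or only $\vee$ & P & L & E & E\\
only $\wedge$ & P & L & P & L\\
only $\neg$ & P & L & P & P\\
at least two & P & P & P & P\\
\bottomrule
\end{tabular}
\caption{Polynomial (P), Landau (L) and exponential (E) fragments.}
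\label{tab:main}
\end{table}

The upper bound in (E) comes from the next theorem, which replaces the factor $2^{|w|}$ contributed by each word in \cite{BN25} with a polynomial in $|w|$.

\begin{theorem}
\label{thm:product}
For every fragment $\Op$, a sample $\cS$ that has a separating $\Op$-formula has one of size at most $n^{O(1)}\cdot\prod_{w\in\cS}(|w|+1)^3$.
\end{theorem}

The upper bounds of both theorems are derived in Section~\ref{sec:assemble}. The lower bounds are derived in Section~\ref{sec:lower}.

\subsection{Consequences for learning algorithms}

\begin{corollary}
For samples of lassos, the following holds.
\begin{enumerate}
\item In every fragment, a search may stop at size $n^{O(k)}$ if there are $k$ examples, and at size $2^{O(n\log\log n/\log n)}$ if the set of propositions is fixed.
\item We have $f_\Op(n,m)=2^{\Omega(n)}$ if and only if $\Op$ is in class (E) and $m=\Omega(\log n)$.
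\item For $\Op$ in class (P), deciding if there is a separating $\Op$-formula is in $\mathsf{NP}$, with or without a size bound written in binary.
\end{enumerate}
\end{corollary}
\begin{proof}
Items 1 and 2 are read off Theorems~\ref{thm:main} and~\ref{thm:product}. For item 3, guess a formula of polynomial size and evaluate it.
\end{proof}

\section{Upper bounds}
\label{sec:upper}

All polynomial bounds in this section are independent of the number of propositions.

\subsection{Two tools}

The first tool says that the left argument of an until operator may be a union, even in fragments without disjunction.

\begin{lemma}
\label{lem:union}
For all $\chi_1,\dots,\chi_r,\theta\subseteq Q$, the set $(\chi_1\cup\dots\cup\chi_r)\lU\theta$ is obtained from $\theta$ by at most $|Q|$ operations of the form $\psi\mapsto\chi_i\lU\psi$.
\end{lemma}
\begin{proof}
Apply such operations as long as one of them enlarges the current set. We never leave $(\bigcup_i\chi_i)\lU\theta$. The final set contains each $q\in\bigcup_i\chi_i$ whose successor it contains, so it is equal to $(\bigcup_i\chi_i)\lU\theta$.
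\end{proof}

The second tool removes the next operator. Let $\Lambda$ be the least common multiple of the periods in the sample. Then $\Lambda\leq g(n)$ and $\Lambda\leq\prod_{w\in\cS}|w|$.

\begin{lemma}
\label{lem:next}
Let $\lX\in\Op$, and assume that $\cS$ has a separating $\Op$-formula. Let $\cS'$ be obtained by adding a new proposition for each formula $\lX^kp$ with $k<n+\Lambda$. Then $\cS'$ has a separating $(\Op\setminus\{\lX\})$-formula. If it has one of size $s$, then $\cS$ has a separating $\Op$-formula of size at most $s\cdot(n+\Lambda)$.
\end{lemma}
\begin{proof}
On infinite words, $\lX$ distributes over all operators, so it can be pushed down to the propositions. For $k\geq n$, the formulas $\lX^kp$ and $\lX^{k+\Lambda}p$ have the same value. For the last claim, substitute $\lX^kp$ for the proposition that stands for it.
\end{proof}

\subsection{Two connectives, or neither next nor until}

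The next two propositions adapt known ideas. The first uses one formula per pair of positions, as in the construction of distinguishing formulas by partition refinement \cite{Cle90}. The second is a lasso counterpart of a result in \cite{MFL24}.

\begin{proposition}
\label{prop:two}
If $\Op$ contains at least two connectives, then $f_\Op(n,m)=O(n^4)$.
\end{proposition}
\begin{proof}
Both $\wedge$ and $\vee$ are available at constant cost. We build a library with a formula $\delta_{s,t}$ that contains $s$ but not $t$, for each pair $(s,t)$ for which such a formula exists. It also has formulas of value $\emptyset$ and $Q$, if they exist. We treat these $O(n^2)$ entries in order of the least height of a suitable formula.

Once the entries of height at most $h$ are built, any formula $\psi$ of height at most $h$ has the value $\emptyset$, $Q$ or $\bigcup_{s\in\psi}\bigcap_{t\notin\psi}\delta_{s,t}$. Its value is thus obtained at cost $O(n^2)$. Hence each entry of height $h+1$ costs $O(n^2)$, and so does the final separating formula.
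\end{proof}

\begin{proposition}[Proof~\ref{app:simple}]
\label{prop:simple}
If $\Op$ contains at most one connective and $\lX,\opU\notin\Op$, then $f_\Op(n,m)=O(n^2)$.
\end{proposition}

\subsection{Until and conjunction}

Without disjunction, the formulas $\delta_{s,t}$ no longer generate all values. However, if $\chi\lU\psi$ fails at $t$, we may replace $\chi$ by the union of all library formulas that fail at $t$, and Lemma~\ref{lem:union} makes this union affordable.

\begin{proposition}
\label{prop:and}
If $\{\wedge,\opU\}\subseteq\Op\subseteq\{\wedge,\opU,\lF,\lG\}$, then $f_\Op(n,m)=O(n^3)$.
\end{proposition}
\begin{proof}
Add to $Q$ a position $\bot$ with empty label and $\bot^+=\bot$. Every $\Op$-formula fails at $\bot$. We build formulas $\delta_{s,t}$ in order of height, as in Proposition~\ref{prop:two}. Assume that the entries of height at most $h$ are built, and let $Y_t$ be the union of those that fail at $t$. Every formula of height at most $h$ that fails at $t$ is included in $Y_t$.

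\emph{Claim: if $\varphi$ has height at most $h$ and fails at $t$, then some $\varphi'\supseteq\varphi$ that fails at $t$ can be built at cost $O(n)$.}

We define $\varphi'$ by induction on $\varphi$. A proposition is kept. For a conjunction, we recurse on a conjunct that fails at $t$. For $\lG\psi$, we recurse on $\psi$ and a position on the ray of $t$ where $\psi$ fails, and we set $\varphi':=\lG\psi'$. If $\varphi$ is $\chi\lU\psi$ or $\lF\psi$, we recurse on $\psi$ and $t$, and we set $\varphi':=Y_t\lU\psi'$. This set does not contain $t$, and it includes $\varphi=\varphi\lU\psi$.

By Lemma~\ref{lem:union}, $\varphi'$ is obtained from a proposition by operations $\lG$ and $\delta\lU(\cdot)$, with $\delta$ in the library. After the first $\lG$, the value is closed under successors. It remains so under $\delta\lU(\cdot)$, hence later occurrences of $\lG$ have no effect. All other operations can only enlarge the value. If we delete the operations that have no effect, $O(n)$ of them remain. This proves the claim.

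Now let $\varphi$ be a formula of least height that contains $s$ but not $t$, and assume that this height is $h+1$. Then $\varphi$ is not a conjunction.
\begin{itemize}
\item If $\varphi=\lG\psi$, apply the claim to $\psi$ and a position on the ray of $t$ where $\psi$ fails. Take $\lG\psi'$.
\item If $\varphi=\lF\psi$, let $s'\in\psi$ be on the ray of $s$. Take $\lF\bigwedge_u\delta_{s',u}$, where $u$ ranges over the ray of $t$.
\item If $\varphi=\chi\lU\psi$, let $s'\in\psi$ witness that $s\in\varphi$. Let $t'$ be the first position outside $\chi$ on the ray of $t$, and let $I$ be the path from $t$ to $t'$. If there is no such position, let $t':=\bot$ and let $I$ be the whole ray. Then $\psi$ fails on $I$ and $\chi\subseteq Y_{t'}$. Take $Y_{t'}\lU\bigwedge_{u\in I}\delta_{s',u}$.
\end{itemize}
Each of the $O(n^2)$ entries thus costs $O(n)$. Finally, apply the claim to a separating formula and to the first position of each negative lasso, and take the conjunction of the results.
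\end{proof}

\subsection{Until and negation}

\begin{proposition}[Proof~\ref{app:neg}]
\label{prop:neg}
If $\{\neg,\opU\}\subseteq\Op\subseteq\{\neg,\opU,\lX,\lF,\lG\}$, then the value of every $\Op$-formula is the value of an $\Op$-formula of size $n^{O(1)}$.
\end{proposition}
\begin{proof}[Proof sketch]
View a value as a coloring of $Q$ with $0$ and $1$. Without $\lX$, a formula starts from a literal and applies a sequence of steps, each of which spreads one color backwards through its left argument. There are two things to bound.

First, by Lemma~\ref{lem:union}, it suffices to have left arguments that hold at one given position and fail on a given set. We build these recursively. The recursion can be arranged so that it does not branch, and so that one position of the set is discharged at each level.

Second, a sequence of steps can be very long only if it turns colors around the cycles. We show that full turns can be removed. Finally, each formula $\lX^kp$ has a small substitute, because negation lets us rotate each cycle on its own.
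\end{proof}

\subsection{Until without conjunction or negation}

\begin{proposition}[Proof~\ref{app:or}]
\label{prop:or}
If $\opU\in\Op\subseteq\{\vee,\opU,\lF,\lG\}$, then a sample $\cS$ that has a separating $\Op$-formula has one of size $O\big(n\cdot\prod_{w\in\cS}(|w|^2+1)\big)$.
\end{proposition}

The idea is that a sub-formula only has to be correct on one segment of each word.

\subsection{Proof of the upper bounds}
\label{sec:assemble}

Class (P) is covered by Propositions~\ref{prop:two}, \ref{prop:simple}, \ref{prop:and} and~\ref{prop:neg}. For class (L), Lemma~\ref{lem:next} with Propositions~\ref{prop:simple} and~\ref{prop:and} gives the bound $O(n^3(n+\Lambda))$, where $\Lambda\leq g(n)$. For class (E), Lemma~\ref{lem:next} and Proposition~\ref{prop:or} give the bound $O(n(n+\Lambda)\prod_w(|w|^2+1))$. Since $\Lambda\leq\prod_w|w|$, Theorem~\ref{thm:product} follows in all three classes.

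To obtain the upper bound in (E), we estimate $\sum_{w\in\cS}\log(|w|+1)$. Let $\ell_0:=(\log n)/(2m)$. There are at most $\ell_0^2\cdot2^{m\ell_0}\leq\sqrt n\log^2n$ lassos of length at most $\ell_0$, and they contribute $O(\sqrt n\log^3n)$. Every other lasso has length at least $\max(1,\ell_0)\geq\lambda/4$. As $\log(x+1)/x$ is decreasing, these lassos contribute $O(n\log\lambda/\lambda)$. This term dominates, because $\lambda\leq2+\log n$.

\section{Lower bounds}
\label{sec:lower}

\textbf{Class (L).} We use words of prime period, as in \cite{BN25} and \cite{Chr86}. The new point is that doubling the periods makes the until operator useless when the only connective is conjunction.

\begin{proposition}
\label{prop:landau}
Let $\Op$ be in class (L). Let $e:=2$ if $\opU\in\Op$, and $e:=1$ otherwise. Then $\ln f_\Op(n,1)\geq(1-o(1))\sqrt{n\ln n/e}$.
\end{proposition}
\begin{proof}
The case $\vee\in\Op$ is until-free. It reduces to the case $\wedge\in\Op$ by complementing all letters and exchanging positive with negative words and $\lF$ with $\lG$. So assume that $\vee\notin\Op$.

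Write $1$ for $\{p\}$ and $0$ for $\emptyset$. The only negative word is $v:=(10)^\omega$. The positive words are $1^\omega$, $(01)^\omega$, and $(0^{eq-1}1)^\omega$ for all odd primes $q\leq y$. Let $M$ be the product of all primes up to $y$. Then $p$ holds at position $j\geq0$ of all positive words if and only if $M$ divides $j+1$. Hence $\lX^{M-1}p$ is separating. The words $v$ and $(01)^\omega$ have the same suffixes, so a formula $\lF\psi$ or $\lG\psi$ has the same truth value at all positions of these two words.

If $\neg\in\Op$, then all operators are unary. A separating formula therefore contains neither $\lF$ nor $\lG$, and it is equivalent to $\lX^kp$ or $\neg\lX^kp$. The latter fails on $1^\omega$. Thus $k\geq M-1$.

Otherwise, we show by induction that a formula that holds at position $j$ of all positive words and fails at position $j$ of $v$ has height at least $M-1-j$. The cases of $p$, $\wedge$ and $\lX$ are immediate, and the formula cannot start with $\lF$ or $\lG$. Consider $\chi\lU\psi$, so that $e=2$. Each positive word $w\neq1^\omega$ satisfies $w[i+1]\subseteq v[i]$ for all $i$. By monotonicity, $\chi\lU\psi$ fails at position $j+1$ of $w$, so $\psi$ holds at position $j$ of $w$. The formula $\psi$ also holds on $1^\omega$ and fails at position $j$ of $v$. Hence the induction hypothesis applies to $\psi$.

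By the prime number theorem, $\ln M\sim y$ and the total length is $(1+o(1))\,e\,y^2/(2\ln y)$. We may therefore take $y\sim\sqrt{n\ln n/e}$.
\end{proof}

\textbf{Class (E).} Here we encode the intersection of finite automata, whose shortest word can be exponentially long \cite{Koz77}. Lassos can only simulate automata of a special shape.

\begin{definition}[Ring]
A \emph{ring} is a partial deterministic automaton with state set $\mathbb{Z}/r\mathbb{Z}$, for some $r\geq1$, in which each letter, at each state $x$, either \emph{stays} at $x$, \emph{advances} to $x+1$, or is undefined. A family of rings \emph{accepts} a word if all its members do.
\end{definition}

\begin{lemma}[Proof~\ref{app:ring}]
\label{lem:ring}
Consider a family of rings over an alphabet $\Sigma$ with $N$ states in total, whose shortest accepted word has length $h$. There is a sample of total length at most $3N+5|\Sigma|+6$ over $5|\Sigma|+1$ propositions that has a separating $\{\opU\}$-formula, and for which every separating $\{\vee,\lX,\lF,\lG,\opU\}$-formula has height at least $h$.
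\end{lemma}

To match Theorem~\ref{thm:product}, each ring of size $O(\ell)$ has to store a digit in base $\ell$. With a small alphabet, the rings cannot have letters of their own. A ring is also too small to hold its digit and, separately, a counter for reading an address. We therefore let the same cycle serve both purposes.

\begin{lemma}[Proof~\ref{app:odometer}]
\label{lem:odometer}
Let $d,\ell,k\geq2$ with $k\leq2^{(d-1)(\ell-1)}$. There is a family of rings with $O(d)$ letters and $O(k\ell+d)$ states in total that accepts some word, but no word shorter than $\ell^k-1$.
\end{lemma}

\begin{proof}[Proof of the lower bound in (E)]
By the two lemmas, there is an integer $C$ such that size $\ell^k$ is needed on a sample with at most $Cd$ propositions and total length at most $C(k\ell+d)$. Let $m\geq m_0:=2C$, and set
\[
d:=\min\big(\lfloor m/C\rfloor,\lceil\log n\rceil+1\big),\qquad
\ell:=1+\Big\lceil\frac{\log n}{d-1}\Big\rceil,\qquad
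k:=\Big\lfloor\frac{n}{2C\ell}\Big\rfloor .
\]
For large $n$, we have $2\leq k\leq n\leq2^{(d-1)(\ell-1)}$, and the total length is at most $n$. Since $\ell=\Theta(\lambda)$, we get $\log f_\Op(n,m)\geq k\log\ell=\Omega(n\log\lambda/\lambda)$.
\end{proof}

\section{Conclusion and future work}

Theorem~\ref{thm:main} tells, for each choice of $\LTL$ operators, how far a learner has to search on ultimately periodic words. Large formulas arise in two ways: the next operator may have to synchronize the periods, and the until operator may have to spell out a long computation. Conjunction rules out the second phenomenon. Negation, together with until, rules out both.

Several questions remain. We have not optimized the degrees of the polynomials or the constant $m_0$, and a factor $\sqrt2$ remains in the exponent for the four fragments of class (L) with until. Our lower bounds also apply to the size of the syntax tree, but our upper bounds rely on shared sub-formulas. Finally, we have not classified the fragments on finite words. The upper bounds for fragments without $\lX$ do carry over, by repeating the last letter of each word forever.

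\appendix

\section{Proof of Proposition~\ref{prop:simple}}
\label{app:simple}

Up to equivalence, there are only ten compositions of $\neg,\lF,\lG$. Constant size therefore suffices if $\Op\subseteq\{\neg,\lF,\lG\}$. By the duality used in Proposition~\ref{prop:landau}, it remains to treat $\wedge\in\Op\subseteq\{\wedge,\lF,\lG\}$.

Distribute $\lG$ over $\wedge$ and simplify $\lG\lG$ to $\lG$. Every formula becomes a conjunction of \emph{simple} formulas $p$ or $\lG p$ and of \emph{eventual} formulas $\lF\psi$ or $\lG\lF\psi$, where $\psi$ is again such a conjunction. The value of an eventual formula is closed under predecessors, hence constant on each cycle. Let $\rho(t)$ be the number of distinct positions on the ray of $t$.

We show by induction that if an eventual formula $\eta$ fails at $t$, then some eventual $\eta'\supseteq\eta$ of size $O(\rho(t))$ fails at $t$. Moreover, if $t$ is on a cycle, then $\eta'$ is $\lF\alpha$ or $\lG\lF\alpha$ for a conjunction $\alpha$ of at most $\rho(t)$ simple formulas.

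Let $\eta=\lF\psi$, so that $\psi$ fails on the whole ray of $t$. If all eventual conjuncts of $\psi$ hold on this ray, choose one failing simple conjunct per position, let $\alpha$ be their conjunction, and take $\lF\alpha$. Otherwise, let $t_1$ be the first position on the ray at which an eventual conjunct $\eta_1$ fails. Let $\eta_1'$ be given by induction for $\eta_1$ and $t_1$.
\begin{itemize}
\item If $t_1=t$, take $\eta_1'$. Indeed, $\eta\subseteq\lF\eta_1=\eta_1$.
\item If $t_1\neq t$, then the positions before $t_1$ are not on the cycle, and there are $\rho(t)-\rho(t_1)$ of them. Choose a failing simple conjunct for each, let $\alpha$ be their conjunction, and take $\lF(\alpha\wedge\eta_1')$.
\end{itemize}
Let $\eta=\lG\lF\psi$. Then $\lF\psi$ fails on the cycle reached from $t$. Induction at a position of this cycle gives $\lF\alpha$ or $\lG\lF\alpha$, and we take $\lG\lF\alpha$.

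Now consider a separating formula. For each negative lasso, choose a conjunct that fails on it, and replace this conjunct by $\eta'$ if it is an eventual formula $\eta$. The conjunction of the results is separating and has size $O(n^2)$. \qed

\section{Proof of Proposition~\ref{prop:neg}}
\label{app:neg}

Since $\lF\theta\equiv(\neg\theta)\lU\theta$ and $\lG\theta\equiv\neg\lF\neg\theta$, we may discard $\lF$ and $\lG$. We treat $\Op=\{\neg,\opU\}$ first, and we add $\lX$ in Section~\ref{app:negX}. A formula is \emph{small} if its size is bounded by a polynomial in $n$ that does not depend on the sample. The \emph{depth} of a formula is its nesting depth of $\opU$. Up to double negations, every formula is a literal, or is $\chi\lU\theta$ or $\neg(\chi\lU\neg\theta)$ with $\chi,\theta$ of smaller depth.

\subsection{Trimming}

Formulas without $\lX$ are invariant under stuttering. We may therefore contract each edge whose two ends have the same label, and merge positions at which the same infinite word starts. Afterwards, distinct positions start distinct words, and $q$ and $q^+$ have different labels unless $q=q^+$. A component may now contain several examples, but it still has exactly one cycle.

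\begin{lemma}
\label{lem:pairs}
There is a library of size $O(n^2)$ that contains, for all $q\neq r$, a formula $\delta_{q,r}$ that holds at $q$ and fails at $r$.
\end{lemma}
\begin{proof}
We use induction on the first index at which the two words differ. If $q$ and $r$ have different labels, take a literal. Otherwise, let $\theta:=\delta_{q^+,r^+}$. If $\theta$ distinguishes $q$ from $r$, take $\theta$ or $\neg\theta$. If not, then up to negating $\theta$ and exchanging $q$ with $r$, we have $q,r,r^+\notin\theta$ and $q^+\in\theta$. Choose a literal $\kappa$ that holds at $q$ and $r$, and that fails at $r^+$ if $r^+\neq r$. Then $\kappa\lU\theta$ holds at $q$ and fails at $r$.
\end{proof}

Let $\Up(\theta,x)$ be the set of positions that reach $x$ by a path lying entirely in $\theta$, both ends included. The \emph{trimming} of $\theta$ at $x$ is
\[
\theta^x:=\neg\big((Q\setminus\{x\})\lU\neg\theta\big)=\Up(\theta,x)\cup\lG\theta\ \subseteq\ \theta .
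\]
Since $Q\setminus\{x\}=\bigcup_{y\neq x}\delta_{y,x}$, Lemma~\ref{lem:union} shows that trimming costs $O(n)$.

Write $t\to_xt'$ if there is a path from $t$ to $t'$, possibly of length zero, none of whose positions is $x$. If $x\in\theta$, then $x\in\theta^x$, and
\begin{equation}
\label{eq:trim}
t\notin\theta^x\quad\Longleftrightarrow\quad t\to_xy\ \text{ for some }y\notin\theta .
\end{equation}

\subsection{Separating one position from a set}

The aim of this subsection is the following lemma.

\begin{lemma}
\label{lem:one}
If some formula holds at $x$ and fails on $T\subseteq Q$, then some small formula does.
\end{lemma}

A \emph{goal} is a tuple $(x;t_1,\dots,t_r)$ of positions with $r\leq n$. We call $x$ its \emph{head} and the $t_i$ its \emph{tokens}. A formula $\theta$ \emph{solves} the goal if $x\in\theta$ and no token is in $\theta^x$. It suffices to show that every solvable goal has a small solution, since we can then trim this solution.

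A goal $(x;t_1',\dots,t_r')$ \emph{refines} $(x;t_1,\dots,t_r)$ if $t_i\to_xt_i'$ for all $i$. By \eqref{eq:trim}, a solution of the former also solves the latter. A token is \emph{parked} if it lies on a cycle that does not contain $x^+$. Such a cycle does not contain $x$ either.

A \emph{plan} is a sequence of goals $\gamma_a=(x_a;t_{a,1},\dots,t_{a,r})$, for $0\leq a\leq z$, such that for all $a<z$ and all $i$,
\[
x_{a+1}=x_a^+\qquad\text{and}\qquad t_{a,i}\to_{x_{a+1}}t_{a+1,i}.
\]
Plans have the following two properties.
\begin{itemize}
\item[(A)] \emph{If $\theta$ solves $\gamma_{a+1}$, and $\chi$ solves $\gamma_a$ with its parked tokens deleted, then $\chi^{x_a}\lU\theta^{x_{a+1}}$ solves $\gamma_a$.}

This formula holds at $x_a$. A token of $\gamma_a$ that is not parked is in neither argument, by \eqref{eq:trim}. If a token is parked on a cycle $C$, then it is still on $C$ in $\gamma_{a+1}$. Hence $\theta$ fails somewhere on $C$, and $\theta^{x_{a+1}}$ fails everywhere on $C$. The until formula then fails on $C$ as well.

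\item[(B)] \emph{If the ray of $t_{a,i}$ avoids $x_a$, then the ray of $t_{b,i}$ avoids $x_b$ for all $b\leq a$.}

The ray of $t_{a-1,i}$ consists of a path that avoids $x_a$, followed by the ray of $t_{a,i}$. So it avoids $x_a$, and therefore also $x_{a-1}$.
\end{itemize}

\begin{lemma}
\label{lem:extract}
If $\varphi$ solves a goal $\gamma$, then there is a plan $\gamma_0,\dots,\gamma_z$ such that $\gamma_0$ refines $\gamma$, a literal solves $\gamma_z$, and for each $a<z$, the goal $\gamma_a$ with its parked tokens deleted is solved by a formula of smaller depth than $\varphi$. All goals of this plan are solvable.
\end{lemma}
\begin{proof}
The last statement follows from the others by (A). For the rest, we use induction on the depth. Let $x$ be the head of $\gamma$. If $\varphi$ is a literal, take $z=0$.

Let $\varphi=\neg(\chi\lU\neg\theta)$. Then $x\in\varphi\subseteq\theta$. From any $y\notin\varphi$, the ray reaches a position outside $\theta$ without entering $\varphi$, hence without visiting $x$. So $\theta$ solves $\gamma$, and we apply the induction hypothesis to $\theta$.

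Let $\varphi=\chi\lU\theta$. Let $x=x_0,\dots,x_j$ be the path from $x$ to the first position in $\theta$. This path lies in $\varphi$, and $x_0,\dots,x_{j-1}\in\chi$. Move each token, avoiding $x$, to a position outside $\varphi$. Then keep moving it for as long as it stays outside $\varphi$. There are two cases. Either it stops at some $y\notin\varphi$ with $y^+\in\varphi$, and then $y\notin\chi\cup\theta$. Or it reaches a cycle that is disjoint from $\varphi$, and we leave it there.

With these fixed tokens, the heads $x_0,\dots,x_j$ form a plan whose first goal refines $\gamma$. For $a<j$, the tokens of the second kind are parked, so $\chi$ solves the $a$-th goal with its parked tokens deleted. The last goal is solved by $\theta$. Replace it by the plan given by the induction hypothesis.
\end{proof}

Call a goal \emph{inner} if the successor of its head lies on a cycle, and \emph{outer} otherwise. We prove that solvable goals have small solutions in two rounds.
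\begin{itemize}
\item In the first round, we consider only inner goals. A goal is \emph{basic} if a literal solves it.
\item In the second round, we consider all goals. A goal is \emph{basic} if a literal solves it, or if it is inner and solvable.
\end{itemize}
In each round, basic goals are known to have small solutions.

\begin{lemma}
\label{lem:continue}
In either round, let $\gamma=(x;t_1,\dots,t_r)$ be solvable and not basic. There are a non-empty set $D\subseteq\{1,\dots,r\}$, a plan of $O(n^4)$ solvable goals, and a small formula $\beta$ such that:
\begin{enumerate}
\item the first goal of the plan refines $\gamma$ with the tokens indexed by $D$ deleted;
\item $\beta$ solves the last goal of the plan, whose head we denote by $x'$;
\item for each $i\in D$, the ray of $t_i$ avoids $x$, and $\beta^{x'}$ fails on the whole cycle of this ray.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:extract} to a solution of $\gamma$ of least depth. In the second round, $\gamma$ is outer, and we cut the plan after its first inner goal, if there is one. In both rounds, we get a plan $\gamma_0,\dots,\gamma_z$ whose last goal is basic, and $z\geq1$ because $\gamma$ is not basic. Let $\beta$ be a small solution of $\gamma_z$.

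Let $D$ be the set of indices of the tokens that are parked in some $\gamma_a$ with $a<z$. If $D$ were empty, then $\gamma_0$, and hence $\gamma$, would have a solution of smaller depth. So $D\neq\emptyset$.

Let $i\in D$, and let $C$ be the cycle on which this token is parked. By (B), the ray of $t_i$ avoids $x$. We also have $x_z\notin C$. Indeed, in the first round, $x_1,\dots,x_z$ all lie on one cycle $C_0\neq C$. In the second round, $\gamma_{z-1}$ is outer, so $x_z$ lies on no cycle. Since $t_{z,i}\in C$ and $\beta$ solves $\gamma_z$, the set $\beta^{x_z}$ is disjoint from $C$. Deleting the tokens indexed by $D$ thus gives a plan that satisfies items 1 to 3.

It remains to bound the length. In the second round, the heads lie on no cycle, so $z\leq n$. In the first round, consider a goal $\gamma_a$ with $a\geq1$ that has tokens on $C_0$. Its \emph{leader} is the token on $C_0$ that lies the fewest steps before $x_a$. Every token on $C_0$ reaches the leader while avoiding $x_a$. In each such goal, move all tokens on $C_0$ to the position of the leader. The result is still a plan: a token at the leader's position can follow the leader's path and then go on to the next leader. Each goal uses a subset of its former positions, so its solutions remain solutions.

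For $1\leq a<z$, every token is now either at the leader's position or on no cycle. Over the whole plan, tokens move from positions outside the cycles at most $n^2$ times. There are at most $n^2$ choices for the head and the leader. Hence the plan has $O(n^4)$ distinct goals, and we remove the part between any two equal goals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
In each round, we construct solutions for all goals of a plan $\gamma_0,\dots,\gamma_s$ of solvable goals at once, by recursion on the number of tokens. If all goals are basic, there is nothing to do. This covers the case without tokens.

Otherwise, let $\gamma_u$ be the last goal that is not basic. The later goals have small solutions. Apply Lemma~\ref{lem:continue} to $\gamma_u$. Form a new plan from $\gamma_0,\dots,\gamma_{u-1}$, with the tokens indexed by $D$ deleted, followed by the plan given by the lemma. Let $x_0,\dots,x_z$ be its heads. It has fewer tokens and all its goals are solvable, so recursion gives solutions $\chi_0,\dots,\chi_z$. Set
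\[
W_z:=\beta,\qquad W_a:=\chi_a^{x_a}\lU W_{a+1}^{x_{a+1}}\quad\text{for }a<z .
\]
By (A), $W_a$ solves the $a$-th goal of the new plan.

Let $a\leq u$ and $i\in D$. By item 3 and (B), the ray of $t_{a,i}$ avoids $x_a$. The set $\beta^{x_z}$ is disjoint from the cycle of this ray. So is every $W_b$ with $b<z$, since an until formula fails on a cycle on which its right argument fails. By \eqref{eq:trim}, we get $t_{a,i}\notin W_a^{x_a}$. Hence $W_a$ solves $\gamma_a$.

The recursion has at most $n$ levels and does not branch. Each level lengthens the plan by $O(n^4)$, adds at most one small formula per goal, and costs a further $O(n)$ per goal. Starting from a plan with a single goal, we obtain a small solution.
\end{proof}

\subsection{Bounding the number of steps}

View a value as a coloring of $Q$, with color $1$ for its elements and color $0$ for the other positions. For a formula $\chi$, the \emph{step} $(\chi,1)$ maps $\theta$ to $\chi\lU\theta$, and the step $(\chi,0)$ maps $\theta$ to $\neg(\chi\lU\neg\theta)$. Every formula is obtained from a literal by a sequence of steps.

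Each step can be carried out at polynomial cost, however large $\chi$ is. By symmetry, consider $\theta':=\chi\lU\theta$. The formula $\chi$ holds on $\theta'\setminus\theta$ and fails on $T:=\{t\notin\theta'\mid t^+\in\theta'\}$. For each $y\in\theta'\setminus\theta$, Lemma~\ref{lem:one} gives a small formula $\chi_y$ that holds at $y$ and fails on $T$. Then $\theta'=(\bigcup_y\chi_y)\lU\theta$, and Lemma~\ref{lem:union} applies. The proposition for $\{\neg,\opU\}$ therefore follows from the next lemma.

\begin{lemma}
The value of every formula is obtained from a literal by $n^{O(1)}$ steps.
\end{lemma}
\begin{proof}
Consider any sequence of steps that produces this value.

\emph{Major steps.} A monochromatic cycle never changes. Right after a step that changes the color of $q$, the positions $q$ and $q^+$ have the same color. So $q$ changes at most once more than $q^+$ does. Once the cycle of a component is monochromatic, each of its positions thus changes at most $n$ times.

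Call a step \emph{major} if it makes a cycle monochromatic, or if it changes a component whose cycle is already monochromatic. There are $O(n^2)$ major steps. It suffices to shorten each block of consecutive steps that are not major. Fix such a block, leading from $\theta$ to $\theta'$. Call a component \emph{active} if its cycle has both colors during the block. The other components do not change.

\emph{Moves.} Let $(\chi,c)$ be a step of the block. Then $\chi$ does not include the cycle of an active component, since this cycle would become monochromatic. Let $q\in\chi$ lie in an active component $K$. The set $\chi^q$ is equal to $\Up(\chi,q)$ on $K$, is empty on the other active components, and is included in $\chi$ elsewhere. Hence, if $q^+$ has color $c$, the step $(\chi^q,c)$ paints $\Up(\chi,q)$ with color $c$ and does nothing else. We call this the \emph{move} $(\chi,q,c)$, and we say that it is \emph{enabled} when $q^+$ has color $c$. Note that $q^+\notin\Up(\chi,q)$.

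Every step of the block is a sequence of enabled moves, and moves in different components are independent. So fix an active component $K$. We show that $O(n^4)$ moves lead from $\theta$ to $\theta'$ on $K$.

\emph{Pebbles.} Place on each position of $K$ a pebble that has its color under $\theta'$, and go through the moves in reverse order. A reversed move $(\chi,q,c)$ takes all pebbles in $\Up(\chi,q)$ to $q^+$. Pebbles on the same position are merged. We discard reversed moves that displace no pebble. The pebbles always agree with the current coloring, so each remaining reversed move is \emph{legal}: it displaces some pebble, and all pebbles on $\Up(\chi,q)\cup\{q^+\}$ have color $c$.

Conversely, take any legal sequence of reversed moves from the initial placement to a placement that agrees with $\theta$. Read backwards, it is a sequence of enabled moves from $\theta$ to $\theta'$. Indeed, if a coloring agrees with the placement after a legal reversed move, then the move is enabled, and its result agrees with the placement before. So we only have to find a short legal sequence with the same final placement.

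\emph{Removing full turns.} At most $n^2+n$ reversed moves merge pebbles or displace a pebble that is not on the cycle. Consider a stretch between two of them. Each reversed move $(\chi,q,c)$ in this stretch displaces a single pebble along the cycle, from some $y$ to $q^+$. Replace it by $(\chi,y,c),(\chi,y^+,c),\dots,(\chi,q,c)$. These are legal because their sets $\Up$ are included in $\Up(\chi,q)$, and each advances the pebble by one position.

Let $L$ be the length of the cycle, and lift the cycle to $\mathbb{Z}$. At each time $\tau$ of the stretch, the pebbles on the cycle have coordinates
\[
y_1(\tau)<\dots<y_e(\tau)<y_1(\tau)+L .
\]
Their total displacements $d_1,\dots,d_e$ therefore differ by less than $L$. Let $M$ be the largest multiple of $L$ with $M\leq\min_id_i$. Keep only the first $d_i-M<2L$ moves of pebble $i$, in their original order. The final placement on the cycle is unchanged.

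Pebble $i$ now has the coordinate $\min\big(y_i(\tau),y_i(\mathrm{end})-M\big)$ at time $\tau$, so the strict inequalities above still hold. When a kept move $(\chi,y,c)$ takes place, its pebble is where it was originally, and no pebble is further ahead than it was originally. On the cycle, $\Up(\chi,y)$ is an arc that ends at $y$, so it still contains no other pebble. The position $y^+$ is free, by the strict inequalities. The pebbles outside the cycle are unaffected. Hence the kept moves are legal.

Each of the $O(n^2)$ stretches now has at most $2n^2$ moves.
\end{proof}

\subsection{Adding the next operator}
\label{app:negX}

Let $\Op=\{\neg,\opU,\lX\}$. We merge positions at which the same word starts, but we do not contract edges. Lemma~\ref{lem:pairs} still holds, with $\delta_{q,r}:=\lX\delta_{q^+,r^+}$ when $q$ and $r$ have the same label. So trimming still costs $O(n)$.

Push $\lX$ down to the propositions and regard the formulas $\lX^kp$ as new propositions. By the case treated above, every value is the value of a small $\{\neg,\opU\}$-formula over these propositions. It remains to find a small formula with the value of $\lX^kp$, for $k>n+1$.

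Start with $\theta:=\lX^{k_0}p$, where $k_0\in\{n,n+1\}$ has the same parity as $k$. Consider a component whose cycle has length $L$. If $p$ is constant on this cycle, then $\theta$ and $\lX^kp$ are equal and constant on the component. If $p$ changes along every edge of the cycle, they are also equal on the component. Otherwise, we have to replace $\theta$ by $\lX\theta$ on this component alone, $(k-k_0)\bmod L$ times.

To do this once, choose $r$ on the cycle such that $r$ and $r^+$ have the same color. Go through the other positions $q$ of the component by decreasing distance to $r$, and copy the color of $q^+$ to $q$. The result is $\lX\theta$ on the component. The cycle has both colors at the end, and hence at all times. Throughout the construction, every component with a monochromatic cycle is therefore entirely monochromatic.

Consider a copy with $q\notin\theta$ and $q^+\in\theta$, where $\theta$ is the current value. Then $\Up(\lX\theta,q)=\{q\}$, and $\lG\lX\theta\subseteq\theta$ by the last remark. Hence
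\[
(\lX\theta)^q\lU\theta=\theta\cup\{q\}.
\]
To copy the color $0$, apply the same construction to $\neg\theta$. There are at most $n^2$ copies in total, each of cost $O(n)$. \qed

\section{Proof of Proposition~\ref{prop:or}}
\label{app:or}

A \emph{segment} of a lasso $w$ is the set of positions on an initial part of a ray in $w$. It may be empty or be the whole ray. There are at most $|w|^2+1$ segments. A \emph{request} chooses one segment in each lasso of the sample. A formula \emph{meets} the request if it holds on the segments of the positive lassos and fails on those of the negative lassos. Being separating amounts to meeting one particular request.

We build a library with one formula for each request that can be met, in order of the least height of a formula that meets it. It suffices to show that each entry costs $O(n)$.

Let $\varphi$ be a formula of least height that meets a given request. Write $\varphi=\theta_r$, where $\theta_j=\chi_j\lU\theta_{j-1}$ and $\theta_0$ is not an until formula. Thus $\theta_0\subseteq\dots\subseteq\theta_r$. We ignore negative lassos whose requested segment is empty. For any other negative lasso $v$, let $t_v$ be the start of its segment, and let $I_j^v$ be the longest segment starting at $t_v$ on which $\theta_j$ fails. Then $I_0^v\supseteq\dots\supseteq I_r^v$, and $I_r^v$ includes the requested segment.

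We construct formulas $\theta_j'$ that include $\theta_j$ on the positive lassos and fail on every $I_j^v$. Then $\theta_r'$ meets the request. Each request used below is met by a proper sub-formula of $\varphi$, so it is already in the library.

\emph{The formula $\theta_0'$.} If $\theta_0$ is a proposition, we keep it. Otherwise there are three cases.
\begin{itemize}
\item Let $\theta_0=\psi_1\vee\psi_2$. For each position $y\in\theta_0$ in a positive lasso, request $\{y\}$ together with all $I_0^v$. This is met by $\psi_1$ or $\psi_2$. Take the disjunction of the entries. If there is no such $y$, request only the $I_0^v$.
\item Let $\theta_0=\lF\psi$. In each positive lasso, request a position of $\psi$ on the cycle if there is one, and otherwise the last position of $\psi$, if any. In each $v$, request the ray of $t_v$. Apply $\lF$ to the entry.
\item Let $\theta_0=\lG\psi$. In each positive lasso, request the set of positions of $\lG\psi$, which is a segment. In each $v$, request a position outside $\psi$ on the cycle if there is one, and otherwise the last position outside $\psi$. Apply $\lG$ to the entry.
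\end{itemize}

\emph{From $\theta_{j-1}'$ to $\theta_j'$.} If $I_j^v$ is not the whole ray of $t_v$, let $e_v$ be its last position. Then $e_v\notin\theta_j$ and $e_v^+\in\theta_j$, so $e_v\notin\chi_j$. For each position $y\in\chi_j$ in a positive lasso, let $\delta_y$ be the entry that holds at $y$ and fails at all these positions $e_v$. Starting from $\theta_{j-1}'$, apply operations $\delta_y\lU(\cdot)$ as long as one of them enlarges the value on the positive lassos. As in Lemma~\ref{lem:union}, the result includes $\theta_j$ on these lassos. Each operation preserves failure on $I_j^v$, since either $I_j^v$ is a whole ray or $\delta_y$ fails at its last position.

Every operation enlarges the value on the positive lassos, so there are at most $n$ operations over all $j$. \qed

\section{Proof of Lemma~\ref{lem:ring}}
\label{app:ring}

\subsection{From formulas to a game}

We use a proposition $p_0$ and a set $A$ of further propositions, called \emph{actions}. Consider periodic words such that every action holds somewhere in each of them. A position is \emph{free} for a proposition if the proposition fails there.

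The following one-player game starts with a token on the first position of each word. In each round, the player chooses an action for which all tokens are on free positions. Each token is then moved forward by zero or more positions, visiting only positions that are free for this action. The player wins when all tokens are on positions that are free for $p_0$.

The negative words of our sample are these periodic words and $w^-:=\emptyset\cdot A\cdot\emptyset^\omega$. The only positive word is $w^+:=\{p_0\}\cdot A\cdot\emptyset^\omega$.

If the player wins with the actions $p_1,\dots,p_r$, then the formula
\[
(\cdots((p_0\lU p_r)\lU p_{r-1})\cdots)\lU p_1
\]
holds on $w^+$, fails on $w^-$, and fails at the initial position of each token. So it is separating.

For the converse, we consider $\{\vee,\lX,\lF,\lG,\opU\}$-formulas. They all fail on $\emptyset^\omega$. A formula that holds on $A\cdot\emptyset^\omega$ is implied by some action. Indeed, it cannot start with $\lX$ or $\lG$. If it is a disjunction, $\lF\psi$ or $\chi\lU\psi$, we apply induction to a disjunct or to $\psi$.

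We now show that if $\varphi$ holds on $w^+$, fails on $w^-$ and fails at the current positions of all tokens, then the player wins in a number of rounds at most the height of $\varphi$. Note that $w^+$ and $w^-$ agree from position $1$ on.
\begin{itemize}
\item If $\varphi$ is a proposition, then it is $p_0$, and the player has won.
\item The formula $\varphi$ cannot start with $\lX$ or $\lG$.
\item If $\varphi$ is a disjunction, apply induction to a disjunct that holds on $w^+$.
\item If $\varphi=\lF\psi$, then $\psi$ fails everywhere in $w^-$, so it holds at position $0$ of $w^+$. Apply induction to $\psi$.
\item Let $\varphi=\chi\lU\psi$. If $\psi$ holds on $w^+$, apply induction to $\psi$. Otherwise, $\psi$ holds on $A\cdot\emptyset^\omega$, and $\chi$ holds on $w^+$ and fails on $w^-$. Let $p$ be an action that implies $\psi$. Then $\chi\lU p$ fails at every token. Since $p$ holds somewhere ahead of each token, each token can move through positions free for $p$ to a position where $\chi$ fails. Play this round and apply induction to $\chi$.
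\end{itemize}

\subsection{From rings to the game}

For each $a\in\Sigma$, we have five actions $a_1,\dots,a_5$ and a \emph{control word} with positions $0,\dots,4$. In this word, the positions free for $a_j$ are $j-1$ and $j\bmod5$. For the actions of the other letters, and for $p_0$, only position $0$ is free.

Each ring yields a periodic word with consecutive positions $(x,0),(x,1),(x,2)$ for each state $x$, in cyclic order. The word starts at $(x,0)$ for the initial state $x$. The free positions are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
$a_1$ and $a_5$ & all $(x,0)$\\
$a_2$ & $(x,0)$ if $a$ is defined at $x$, and $(x,1)$ if $a$ advances $x$\\
$a_3$ & $(x,0)$ if $a$ stays at $x$, and $(x,1),(x,2)$ if $a$ advances $x$\\
$a_4$ & all $(x,0)$ and all $(x,2)$\\
$p_0$ & $(x,0)$ if $x$ is accepting\\
\bottomrule
\end{tabular}
\end{center}
Every action holds somewhere in each word. The total length and the number of propositions are as claimed.

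If $a$ is defined at the current states of all rings, the player can simulate it by playing $a_1,\dots,a_5$. An advancing token moves one position at each of $a_2,a_3,a_4$. So an accepted word yields a win.

Conversely, consider a winning play. While all control tokens are at $0$, only actions $a_1$ and $a_5$ are possible, and they do not move ring tokens. The rest of the play consists of \emph{excursions}, in each of which the control token of one letter $a$ goes once around its word. While this token is at $j\neq0$, only $a_j$ and $a_{j+1}$ are possible. So an excursion uses each of $a_1,\dots,a_5$, ends with $a_5$, and never uses $a_2$ after $a_4$.

Consider a ring token that is at $(x,0)$ when the excursion starts. It is still there when $a_2$ is first played, so $a$ is defined at $x$. If $a$ stays at $x$, then $(x,1)$ is never free, and the token does not move.

Assume that $a$ advances $x$. The token has left $(x,0)$ when $a_3$ is played, and it ends on a position of the form $(x',0)$. So it reaches $(x+1,0)$. It could go further only under $a_2$, and only if $a$ advances $x+1$. But in that case it can enter $(x+1,0)$ only under $a_4$, after which $a_2$ is not played. So it ends on $(x+1,0)$.

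Each excursion thus simulates one letter in all rings. A winning play yields an accepted word that is no longer than the play, so it has at least $h$ rounds. \qed

\section{Proof of Lemma~\ref{lem:odometer}}
\label{app:odometer}

\subsection{Programs}

We describe the family by a non-deterministic program whose registers are rings. A \emph{command} specifies, for each state of each register, whether it stays, advances or is undefined. Unless stated otherwise, it stays. A program is a finite graph of locations whose edges carry commands.

The letters are the edges. To enforce the control flow, we add a two-state ring for each location, which is in state $1$ exactly when this location is current. An edge is undefined unless the ring of its source is in state $1$. Unless it is a self-loop, it advances the rings of its source and its target.

We write $P^*$ for repeating $P$ any number of times, and $P^r$ for repeating it exactly $r$ times. The latter uses a fresh register with $r$ states and a constant number of additional edges: after each execution of $P$, advance this register and branch on whether it is $0$.

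\subsection{Addressing one digit}

Choose distinct words $c_0,\dots,c_{k-1}$ of length $\ell$ over the symbols $\{0,1\}^d$, in which the symbol $1^d$ occurs at position $0$ and nowhere else. This is possible because $(2^d-1)^{\ell-1}\geq k$. A rotation of $c_j$ is equal to $c_i$ only if $j=i$ and the rotation is trivial.

For each $j<k$, there is a \emph{digit register} with $2\ell$ states. Its states $2x$ and $2x+1$ carry the symbol $c_j[x]$. There is also a \emph{table register} with $k\ell$ states, whose state $i\ell+x$ carries the symbol $c_i[x]$. All registers start in state $0$. We use the following commands.
\begin{itemize}
\item $\cmd{step}$ advances all digit registers, and $\cmd{next}$ advances the table.
\item For $1\leq h\leq d$ and $b\in\{0,1\}$, the command $\cmd{cmp}_{h,b}$ is defined only if bit $h$ of the current symbol of the table is $b$. It advances each digit register that is in an even state whose symbol has bit $h$ different from $b$.
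\item $\cmd{close}$ advances each digit register that is in an odd state.
\item $\cmd{odd}$ is undefined if some digit register is in an even state.
\end{itemize}
Let $\cmd{Compare}$ execute $\cmd{cmp}_{h,0}$ or $\cmd{cmp}_{h,1}$ for $h=1,\dots,d$ in turn, and set
\[
\cmd{Select}:=(\cmd{Compare};\cmd{step};\cmd{step};\cmd{next})^{\ell};\ \cmd{next}^{(k-1)\ell}.
\]
Assume that the table is in state $i\ell$ and that each digit register $j$ is in state $2x_j$, with $x_j\in\mathbb{Z}/\ell\mathbb{Z}$. During $\cmd{Select}$, register $j$ goes once around its cycle and compares the rotation of $c_j$ by $x_j$ with $c_i$. It switches to the odd states at the first mismatch and then remains in them. So it ends in state $2x_j$ if $j=i$ and $x_i=0$, and in state $2x_j+1$ otherwise. The table returns to $i\ell$. We obtain two subprograms.
\begin{itemize}
\item $\cmd{Hold}:=\cmd{Select};\cmd{close}$ adds $1$ to every $x_j$, except that $x_i$ is unchanged if it is $0$.
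\item $\cmd{Turn}:=\cmd{Select};\cmd{odd};\cmd{close}$ is blocked if $x_i=0$, and otherwise adds $1$ to every $x_j$.
\end{itemize}

\subsection{The odometer}

Define the $j$-th digit by $v_j:=(-x_j)\bmod\ell$. Assume again that the table is in state $i\ell$. The subprogram
\[
\cmd{Carry}:=\cmd{Turn}^{\ell-1};\cmd{Hold}
\]
can be completed if and only if $x_i=1$, that is, $v_i=\ell-1$. It then sets $v_i$ to $0$ and leaves the other digits unchanged.

Take a further register with $\ell$ states. Let $\cmd{tick}$ advance it, and let $\cmd{zero}$ be defined only when it is $0$. Set
\[
\cmd{Inc}:=(\cmd{step};\cmd{step};\cmd{tick})^*;\ \cmd{Hold};\cmd{tick};\ (\cmd{step};\cmd{step};\cmd{tick})^*;\ \cmd{zero}.
\]
The number of ticks in a complete execution is a multiple of $\ell$. So $\cmd{Inc}$ leaves all digits other than $v_i$ unchanged. It adds $1$ to $v_i$ modulo $\ell$ if $\cmd{Hold}$ is executed when $x_i=0$, which can always be arranged. Otherwise it leaves $v_i$ unchanged.

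Let $\cmd{home}$ be defined only when the table is in state $0$. The whole program is
\[
\big((\cmd{Carry};\cmd{next}^{\ell})^*;\ \cmd{Inc};\ \cmd{next}^*;\ \cmd{home}\big)^* .
\]
The family accepts if the program is at the head of its outer loop and all digits are $\ell-1$. This is a condition on each ring separately. The program has $O(d)$ edges and locations. Its registers are the $k$ digit registers and a constant number of registers with at most $k\ell$ states each. So the family has $O(d)$ letters and $O(k\ell+d)$ states.

Let $V:=\sum_jv_j\ell^j$, which is initially $0$. Consider one iteration of the outer loop. If it performs $i<k$ carries, then it changes the digits $v_0,\dots,v_{i-1}$ from $\ell-1$ to $0$ and increases $v_i$ by at most $1$. If it performs at least $k$ carries, then $V$ was already maximal. So each iteration increases $V$ by at most $1$, and it can increase $V$ by exactly $1$ whenever $V<\ell^k-1$. Acceptance requires $V=\ell^k-1$. Hence some word is accepted, and every accepted word has length at least $\ell^k-1$. \qed

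\end{document}
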